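\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{teor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{obs}{Remark}

\DeclareMathOperator{\Fix}{Fix}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{A nonlinear variational ergodic theorem for Xu's iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Xu's iteration minimizes a quadratic function over the common fixed points of finitely many nonexpansive mappings, applied cyclically. We let the mappings and the strongly convex objectives form an arbitrary stationary sequence. With harmonic step sizes, the iterates observed at a fixed time satisfy the pointwise jump and variation inequalities known for linear ergodic averages, with the optimal exponent, in every $L^p$ with $1<p<\infty$. The constants are independent of the mappings and of the driving process. In contrast with the linear theory, the inequalities fail in $L^1$, although almost sure convergence persists. We deduce rates of metastability which involve neither the number of mappings nor Bauschke's condition.
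\end{abstract}

\section{Introduction}

Let $H$ be a real Hilbert space and let $T_0,\ldots,T_{l-1}:H\to H$ be nonexpansive, with a nonempty set $F$ of common fixed points. Given $u\in H$ and a bounded self-adjoint operator $A\ge\gamma I$, where $\gamma>0$, consider the problem
\[
\mathrm{(P)}\qquad \min_{x\in F}\ \tfrac12\langle Ax,x\rangle-\langle x,u\rangle .
\]
Xu's algorithm alternates the mappings $T_n=T_{n\bmod l}$ with gradient steps:
\begin{equation}\label{xu}
x_n=(I-\alpha_nA)T_nx_{n-1}+\alpha_nu .
\end{equation}

\begin{teor}[Xu \cite{Xu03}]\label{thm-xu}
Suppose that $\alpha_n\in(0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_n/\alpha_{n+l}\to1$. Suppose also that Bauschke's condition \cite{Bau} holds:
\begin{equation}\label{bau}
F=\Fix(T_{i+l}\cdots T_{i+1})\quad\text{for every } i.
\end{equation}
Then the iterates \eqref{xu} tend in norm to the minimizer in (P).
\end{teor}

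Theorems of this type come with no effective uniform rate of convergence \cite{Neu}. Proof mining supplies instead a \emph{rate of metastability}: for $\eps>0$ and $g:\N\to\N$, a bound on some $n$ such that the iterates with indices in $[n,g(n)]$ are within $\eps$ of each other. Firmino \cite{Fir} found such a rate for Theorem \ref{thm-xu}. It iterates, on the order of $\eps^{-4}$ times, a function built from $g$, from $l$ and from a modulus $\tau$ for \eqref{bau}. Related rates appear in \cite{Koh11,Kor,FLP,DL}. A bound on the total number $N_\eps$ of jumps larger than $\eps$ is a stronger kind of information \cite{KS}.

Ergodic theory suggests how much one might hope for. For $A=I$, $\alpha_n=1/n$ and a single linear mapping, \eqref{xu} produces ergodic averages, so Wittmann's convergence theorem \cite{Wit92} is a nonlinear mean ergodic theorem. Averages of a stationary process $(u_t)$ obey much finer pointwise estimates. By the work of Bourgain \cite{Bou} and of Jones, Kaufman, Rosenblatt and Wierdl \cite{JKRW} (see also \cite{JSW}), they satisfy the jump inequality
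\begin{equation}\label{linear}
\sup_{\eps>0}\big\|\eps\sqrt{N_\eps}\,\big\|_p\le C_p\|u_0\|_p\qquad(1<p<\infty).
\end{equation}

We prove that \eqref{linear} holds for Xu's iteration, with the step sizes $\alpha_n=1/(\gamma(n+J))$ used in the example of \cite{Fir}. The cyclic family may be replaced by any stationary sequence of nonexpansive mappings with a common fixed point, or merely with a stationary orbit. The objective may be any stationary sequence of uniformly smooth and strongly convex functions. We assume no mixing, no averagedness and nothing like \eqref{bau}. We also prove the corresponding $\varrho$-variation inequality for $\varrho>2$, and show that $p>1$ is exactly the right range.

The proof rests on one observation. If the algorithm is restarted at an intermediate time, its accumulated cost goes down, apart from a fixed restart charge, and the saving controls the distance between the two outputs. A greedy choice of restarts then pays for every jump out of the initial cost.

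\section{Preliminaries and first results}

We begin by comparing two gradient steps of different lengths.

\begin{lemma}\label{lem-step}
Let $f:H\to\R$ be $1$-strongly convex with $\kappa$-Lipschitz gradient. Put $\Gamma_\alpha=I-\alpha\nabla f$ and $\psi_\alpha=2f-\alpha\|\nabla f\|^2$. If $0\le\beta\le\alpha\le1/\kappa$, then for all $y,y'\in H$,
\begin{gather}
\|\Gamma_\alpha y-\Gamma_\beta y'\|^2\le(1-\alpha)(1-\beta)\|y-y'\|^2+(\alpha-\beta)\big(\psi_\beta(y')-\psi_\alpha(y)\big),\label{step}\\
2f(\Gamma_\alpha y)\le\psi_\alpha(y)\le2f(y).\label{descent}
\end{gather}
In particular, $\Gamma_\alpha$ is $(1-\alpha)$-Lipschitz.
\end{lemma}

\begin{proof}
Write $g=\nabla f(y)$, $g'=\nabla f(y')$, $d=y-y'$ and $\eta=g-g'$. The left side of \eqref{step} equals
\[
\|d\|^2+\beta\big(\alpha\|\eta\|^2-2\langle d,\eta\rangle\big)+(\alpha-\beta)\big(\alpha\|g\|^2-\beta\|g'\|^2-2\langle d,g\rangle\big).
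\]
Strong convexity gives $-2\langle d,g\rangle\le2f(y')-2f(y)-\|d\|^2$. Let $\zeta=\eta-d$. The Baillon--Haddad theorem \cite[Chapter 18]{BC}, applied to $f-\frac12\|\cdot\|^2$, gives $\|\zeta\|^2\le(\kappa-1)\langle\zeta,d\rangle$, and $\langle\zeta,d\rangle\ge0$. Hence
\[
\alpha\|\eta\|^2-2\langle d,\eta\rangle\le(\alpha-2)\|d\|^2+(\alpha(\kappa+1)-2)\langle\zeta,d\rangle\le(\alpha-2)\|d\|^2 .
\]
Since $1+\beta(\alpha-2)-(\alpha-\beta)=(1-\alpha)(1-\beta)$, we obtain \eqref{step}. The first inequality in \eqref{descent} follows from $f(\Gamma_\alpha y)\le f(y)-\alpha(1-\alpha\kappa/2)\|g\|^2$, and the second is trivial.
\end{proof}

\subsection{Quantitative definitions and lemmas}

Intervals of indices, such as $(s,t]$, consist of integers.

\begin{dfn}
Let $(z_n)$ be a sequence in $H$, indexed by a set of integers. An \emph{$\eps$-jump} is a pair $m<n$ with $\|z_m-z_n\|>\eps$. We write $N_\eps$ for the supremum of the numbers $N$ for which there are $\eps$-jumps $m_1<n_1\le m_2<n_2\le\cdots\le m_N<n_N$. With suprema over finite increasing sequences $(n_i)$, put
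\[
V_\varrho=\sup\Big(\sum_i\|z_{n_{i+1}}-z_{n_i}\|^\varrho\Big)^{1/\varrho},\qquad
W_\eps=\eps\sup\sum_i\big(\|z_{n_{i+1}}-z_{n_i}\|-\eps\big)_+ .
\]
\end{dfn}

Thus $V_\varrho$ is the $\varrho$-variation and $W_\eps/\eps$ is the truncated variation of \cite{Loc}. If the sequence has diameter at most $D$, then counting the increments above each level $\eta$ gives
\begin{equation}\label{layer}
\eps^2N_{2\eps}\le W_\eps\le\eps\int_\eps^\infty N_\eta\,d\eta,\qquad
V_\varrho^\varrho\le\varrho\int_0^D\eta^{\varrho-1}N_\eta\,d\eta .
\end{equation}

We also need the discrete form of F.~Riesz's rising sun lemma.

\begin{lemma}\label{lem-sun}
Let $d_j\ge0$ for $j\in(r,s]$ and let $\mu>0$. At most $\mu^{-1}\sum_jd_j$ points $\sigma\in[r,s]$ satisfy $\sum_{\sigma<j\le t}d_j>\mu(t-\sigma)$ for some $t\in(\sigma,s]$.
\end{lemma}

\begin{proof}
Take the first such $\sigma$ and a corresponding $t$, then the first such point not smaller than $t$, and so on. The disjoint intervals $[\sigma,t)$ so obtained cover all the points in question, and their total length is at most $\mu^{-1}\sum_jd_j$.
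\end{proof}

\subsection{Xu's iteration with stationary data}\label{setting}

From now on $H$ is separable and $\theta$ is an invertible measure-preserving transformation of a probability space $(\Omega,\Pp)$. A sequence $(\xi_t)_{t\in\Z}$ of random objects is \emph{stationary} if $\xi_t=\xi_0\circ\theta^t$. Random mappings are assumed measurable at each point of $H$. Fix $\gamma>0$, $\kappa\ge1$ and $J\ge\kappa-1$. The data are three stationary sequences:
\begin{itemize}
\item nonexpansive mappings $T_t:H\to H$;
\item $\gamma$-strongly convex functions $f_t:H\to\R$ with $\kappa\gamma$-Lipschitz gradients;
\item starting points $v_t\in H$.
\end{itemize}
Put $\alpha_n=1/(\gamma(n+J))$ for $n\ge1$. The \emph{run started at time $s$} is defined by $x^s_s=v_s$ and
\begin{equation}\label{run}
y^s_t=T_tx^s_{t-1},\qquad x^s_t=y^s_t-\alpha_{t-s}\nabla f_t(y^s_t)\qquad(t>s).
\end{equation}
For $\Omega=\Z/l\Z$, $v_t=x_0$ and the objective of (P), the run $(x^0_n)$ at the point $0\in\Omega$ is \eqref{xu}. For a general fixed objective it is the iteration of Deutsch and Yamada \cite{DY}.

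A \emph{stationary orbit} is a stationary sequence $(w_t)$ in $H$ with $w_t=T_tw_{t-1}$ almost surely. A common fixed point is an example. Our only further hypothesis is that a stationary orbit $(w_t)$ exists. We measure the size of the data by
\[
b_t=\gamma^{-1}\|\nabla f_t(w_t)\|+\|v_{t-1}-w_{t-1}\|,\qquad a(s,t)=\frac1{t-s}\sum_{s<j\le t}b_j .
\]

In general a run follows a moving target. For instance, take $H=\R$, $l=3$, $T_0x=T_1x=|x|$, $T_2x=-|x|$ and $f_t(x)=x^2/2-x$. Then $F=\{0\}$, but by Theorem \ref{thm-conv} below the run approaches the cycle $(\frac13,\frac13,-\frac13)$. As is usual for random iterations, we therefore fix the time of observation and let the start recede:
\[
X_n=x^{-n}_0\qquad(n\ge1).
\]
We have $x^0_n=X_n\circ\theta^n$, so $X_n$ has the law of the $n$-th iterate.

\subsection{The restart inequality}\label{normal}

In all proofs we normalize the data. Replacing $T_t$ by $T_t(\,\cdot+w_{t-1})-w_t$, $f_t$ by $\gamma^{-1}(f_t(\,\cdot+w_t)-f_t(w_t))$ and $v_t$ by $v_t-w_t$, we may assume
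\[
\gamma=1,\qquad w_t=0,\qquad T_t0=0,\qquad f_t(0)=0 .
\]
A dilation of $H$ multiplies all $x^s_t$ and $b_t$ by the same factor and preserves the hypotheses. The letter $C$ denotes positive constants depending only on $J$ and on any displayed subscripts.

The \emph{cost} at time $t$ of the run started at $s<t$ is
\[
e^s_t=2f_t(y^s_t)-\alpha_{t-s}\|\nabla f_t(y^s_t)\|^2 .
\]

\begin{lemma}\label{lem-basic}
For $r<s<t$,
\begin{gather}
\|x^s_t\|+\|y^s_t\|\le Ca(s,t),\label{size}\\
-Ca(s,t)\,b_t\le e^s_t\le Ca(s,t)\big(b_t+a(s,t)\big),\label{cost}\\
\frac{(t-r)(t-s)}{s-r}\|x^r_t-x^s_t\|^2\le C\big(a(r,s)^2+b_{s+1}^2\big)+\sum_{s<j\le t}(e^r_j-e^s_j),\label{restart}\\
\|x^r_t-x^s_t\|\le\|x^r_{t-1}-x^s_{t-1}\|+C\Big(\frac1{t-s}-\frac1{t-r}\Big)\big(b_t+a(r,t)\big).\label{drift}
\end{gather}
\end{lemma}

\begin{proof}
Let $n=t-s$ and $h=s-r$. All step sizes are at most $1/\kappa$, so Lemma \ref{lem-step} applies. It gives
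\begin{equation}\label{rec}
(n+J)\|x^s_t\|\le(n-1+J)\|x^s_{t-1}\|+\|\nabla f_t(0)\| .
\end{equation}
Summing, we get $\|x^s_t\|\le(J+1)a(s,t)$. Also $\|y^s_t\|\le\|x^s_{t-1}\|$, which is at most $b_{s+1}=a(s,t)$ if $n=1$ and at most $2(J+1)a(s,t)$ otherwise. This proves \eqref{size}.

Since $-b_t\|x\|\le f_t(x)\le b_t\|x\|+\frac\kappa2\|x\|^2$, \eqref{cost} follows from \eqref{descent} and \eqref{size}.

Next let $d_k=\|x^r_{s+k}-x^s_{s+k}\|$. Apply \eqref{step} at time $s+k$, with $\alpha=\alpha_k$ and $\beta=\alpha_{k+h}$, and divide by $\alpha\beta$. As $T_{s+k}$ is nonexpansive and $1/\beta-1/\alpha=h$,
\[
(k+J)(k+h+J)d_k^2\le(k-1+J)(k-1+h+J)d_{k-1}^2+h\,(e^r_{s+k}-e^s_{s+k}).
\]
Sum over $1\le k\le n$ and divide by $h$. The initial term is at most $J(J+1)\|x^r_s-v_s\|^2$, and \eqref{restart} follows from \eqref{size}.

Finally, a gradient step is nonexpansive, so
\[
\|x^r_t-x^s_t\|\le\|y^r_t-y^s_t\|+(\alpha_n-\alpha_{n+h})\|\nabla f_t(y^r_t)\| .
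\]
Here $\alpha_n-\alpha_{n+h}\le\frac1n-\frac1{n+h}$ and $\|\nabla f_t(y^r_t)\|\le b_t+\kappa\|y^r_t\|$, which gives \eqref{drift}.
\end{proof}

A family of old runs cannot gain much variation in a short time.

\begin{lemma}\label{lem-old}
Let $t_0<t\le t_0+h$ and $S\subseteq(-\infty,t_0-h]$. Suppose that $a(s,t)\le1$ for all $s\in S\cup\{t_0\}$. If $U$ denotes $W_\eps$ or $V_\varrho$ with $\varrho\ge1$, then
\[
U(x^s_t:s\in S)\le U(x^s_{t_0}:s\in S)+C .
\]
\end{lemma}

\begin{proof}
For $s\in S$ and $j\in(t_0,t]$ we have $j-s\ge(t-s)/2$, hence $a(s,j)\le2$. Moreover $\sum_{t_0<j\le t}b_j\le h$. Summing \eqref{drift} over these $j$ gives, for $r<s$ in $S$,
\[
\|x^r_t-x^s_t\|\le\|x^r_{t_0}-x^s_{t_0}\|+Ch\Big(\frac1{t-s}-\frac1{t-r}\Big).
\]
Along an increasing sequence in $S$ the error terms telescope to at most $C$. This proves the assertion for $V_\varrho$. For $W_\eps$ the error is $C\eps$, and by \eqref{size} the left side vanishes unless $\eps\le C$.
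\end{proof}

\section{Connection with variational ergodic theorems}

Take $T_t=I$, $v_t=w_t=0$, $f_t(x)=\frac12\|x\|^2-\langle x,u_t\rangle$ and $J=0$. Then $x^s_t$ is the mean of $u_j$ over $(s,t]$, and the $X_n$ are Birkhoff averages. In this case $\sum_{s<j\le t}e^s_j=-(t-s)\|x^s_t\|^2$. Inequality \eqref{restart}, without its first term on the right, becomes the identity which splits the variance of a sample between two subsamples.

For these averages, \eqref{linear} and the $L^p$ bound for $V_\varrho$, $\varrho>2$, are known, together with weak type $(1,1)$ estimates \cite{Bou,JKRW,JSW}. Vector-valued variation inequalities are proved in \cite{HM}. The standard proofs compare the averages with a dyadic martingale and use L\'epingle's inequality \cite{Lep}. That comparison depends on linearity. We keep from it only the division into long and short jumps.

Our selection of restarts is closer in spirit to the covering proofs of upcrossing inequalities, a subject begun by Bishop \cite{Bis} and developed by Kalikow and Weiss \cite{KW} and by Hochman \cite{Hoc}. Hochman also treats subadditive processes. Those results count the crossings of a fixed interval by a real quantity.

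For nonlinear operators, Krengel \cite{Kre} showed that averages of iterates may diverge pointwise. Wittmann \cite{Wit91} proved a qualitative pointwise theorem for a class of order-preserving operators. The stochastic Halpern methods of \cite{Iid,KFSH} address a different problem, in which one operator is observed through noisy samples. We know of no earlier pointwise jump or variation inequality for the nonlinear iteration \eqref{run}.

The case $\beta=0$ of \eqref{step} is the usual regret estimate for online gradient descent \cite{HAK}. Hall and Willett \cite{HW} combine such estimates with nonexpansive dynamics. What we need in addition is the comparison of two runs with each other. Harmonic steps enter at this point, since they make $1/\alpha_{k+h}-1/\alpha_k$ independent of $k$. Other step sizes are not treated here.

\section{Main results}

We keep the hypotheses of Section \ref{setting}. In the next two theorems $N_\eps$ and $V_\varrho$ refer to the random sequence $(X_n)_{n\ge1}$.

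\begin{teor}\label{thm-main}
\begin{enumerate}[(i)]
\item For $1<p<\infty$ and $2<\varrho<\infty$,
\[
\sup_{\eps>0}\big\|\eps\sqrt{N_\eps}\,\big\|_p\le C_p\|b_0\|_p,\qquad \|V_\varrho\|_p\le C_{p,\varrho}\|b_0\|_p .
\]
\item If $b_0\le B$ almost surely, where $B>0$, then for all $\eps>0$ and $N\ge1$,
\[
\Pp(N_\eps\ge N)\le2\exp\Big(-\frac{\eps^2N}{CB^2}\Big).
\]
\end{enumerate}
The constants depend only on $J$ and on their subscripts.
\end{teor}

The endpoint estimate of the linear theory has no counterpart.

\begin{teor}\label{thm-fail}
Let $J=0$, $v_t=w_t=0$ and $f_t(x)=\frac12\|x\|^2-\langle x,u_t\rangle$.
\begin{enumerate}[(i)]
\item For every $N\ge1$ there are periodic data on $H=\R$ such that $\E b_0=1$ and $\Pp(N_{1/4}\ge N)\ge1-2^{-N}$.
\item There are ergodic data on $H=\ell^2$ such that $\E b_0\le1$ and, almost surely, $V_\varrho=\infty$ for every finite $\varrho$.
\end{enumerate}
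\end{teor}

Convergence itself needs only a first moment.

\begin{teor}\label{thm-conv}
Suppose that $\theta$ is ergodic and $\E b_0<\infty$. There is a stationary orbit $(x^*_t)$ such that, almost surely,
\[
X_n\to x^*_0\qquad\text{and}\qquad\|x^0_n-x^*_n\|\to0 .
\]
It is the unique minimizer of $\E[f_0(z_0)-f_0(w_0)]$ among all stationary orbits $(z_t)$.
\end{teor}

For a cyclic family satisfying \eqref{bau}, the stationary orbits are the constant sequences in $F$. So Theorem \ref{thm-conv} recovers Theorem \ref{thm-xu} for our step sizes.

Theorem \ref{thm-main} yields a rate of pointwise metastability in the sense of \cite{AGT}. Write $\tilde g(n)=\max\{n,g(n)\}$.

\begin{cor}\label{cor-meta}
Let $b_0\in L^2$, $\eps,\delta>0$ and $k=\lceil C\|b_0\|_2^2/(\delta\eps^2)\rceil$. For every $g:\N\to\N$ there is $n$ with $1\le n\le\tilde g^{(k)}(1)$ such that
\[
\Pp\big(\|X_i-X_j\|\le\eps\text{ for all }i,j\in[n,g(n)]\big)\ge1-\delta .
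\]
\end{cor}

In Xu's original setting we obtain a deterministic bound.

\begin{cor}\label{cor-cyc}
Let $(x_n)$ be given by \eqref{xu}, with $\alpha_n=1/(\gamma(n+J))$ and $J\ge\|A\|/\gamma-1$. Let $w\in F$ and $B\ge\|x_0-w\|+\|u-Aw\|/\gamma$. Then, whether or not \eqref{bau} holds,
\[
N_\eps(x_{nl+j}:n\ge0)\le CB^2/\eps^2\qquad(0\le j<l),
\]
with $C$ independent of $l$.
\end{cor}

If a modulus $\tau$ for \eqref{bau} is given, the rates of asymptotic regularity in \cite{Fir} provide an index $n_0$ after which any $l$ consecutive iterates are within $\eps/3$ of each other. Corollary \ref{cor-cyc} then gives the rate of metastability $\tilde g^{(k)}(n_0)$, with $k=\lceil CB^2/\eps^2\rceil$, for the whole sequence. Here $l$ and $\tau$ occur only in $n_0$.

\begin{obs}
The order $\eps^{-2}$ is optimal, as a standard linear example shows. On $\mathbb C^N$ let $T$ multiply the $k$-th coordinate by $e^{i\vartheta_k}$, and let $u=N^{-1/2}(1,\ldots,1)$. The $k$-th coordinate of $X_n=\frac1n\sum_{j<n}T^ju$ is close to $N^{-1/2}$ when $n\vartheta_k$ is small, and close to $0$ when $n\vartheta_k$ is large. If the angles decrease fast enough, then $N_\eps\ge N$ for $\eps=\frac12N^{-1/2}$.
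\end{obs}

\begin{obs}
If $0\le J<\kappa-1$, choose an integer $m\ge\kappa-1-J$. Then $(X_{m+n})_n$ is the sequence associated with the offset $J+m$ and the starting points $x^{t-m}_t$. Thus the restriction on $J$ concerns only the first $m$ steps.
\end{obs}

\section{Proofs of the main results}

The proof of Theorem \ref{thm-main} has three deterministic steps, followed by transference.
\begin{enumerate}[Step 1:,leftmargin=*]
\item A restart inequality with nonnegative costs bounds the total number of jumps.
\item This applies to the runs started at times from which the averages of $b^q$ stay bounded, where $q>1$. The other runs are compared with these.
\item The resulting local estimate and Lemma \ref{lem-old} give a good-$\lambda$ inequality in the sense of Burkholder and Gundy \cite{BG}.
\end{enumerate}

\subsection{A general principle}

\begin{prop}\label{prop-principle}
Let $0\in G\subseteq[0,m]$. For $s\in G$ and $s<t\le m$, let arbitrary points $x^s_t\in H$ and numbers $c^s_t\ge0$ be given. Suppose that
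\begin{equation}\label{abstract}
\frac{(t-r)(t-s)}{s-r}\|x^r_t-x^s_t\|^2\le\sum_{s<j\le t}(c^r_j-c^s_j)
\end{equation}
whenever $r,s\in G$ and $r<s<t\le m$. Put $\mathcal E=\sum_{j=1}^mc^0_j$. Then, for every $\eps>0$,
\[
\sum_{t=1}^m\eps^2N_\eps(x^s_t:s\in G,\ s<t)\le2000\,\mathcal E .
\]
\end{prop}

\begin{proof}
A \emph{schedule} is a map $\pi:(0,m]\to G$ with $\pi(j)<j$. Its cost is $\sum_jc^{\pi(j)}_j\ge0$. We maintain a schedule and a set of integers, called \emph{cuts}, such that $\pi(j)=\pi(j+1)$ unless $j$ is a cut. Initially $\pi\equiv0$, there are no cuts, and the cost is $\mathcal E$.

Let $s\in G$ and $t>s$, and suppose that no cut lies strictly between $s$ and $t$. Then $\pi$ has a constant value $r\le s$ on $(s,t]$. To \emph{restart on $(s,t]$} is to set $\pi=s$ there and to add the cuts $s$ and $t$. If $r=s$ the cost is unchanged. Otherwise it drops by at least the left side of \eqref{abstract}. The total drop in any succession of restarts is at most $\mathcal E$.

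For $1\le t\le m$ and $k\ge0$ define the group
\[
G(t,k)=\{s\in G:2^k\le t-s<2^{k+1}\}.
\]
We consider only pairs $(t,k)$ with a nonempty group, and put $s(t,k)=\min G(t,k)$. We shall go through these pairs in order of decreasing $k$, breaking ties arbitrarily. A pair is \emph{blocked} if, when its turn comes, some cut lies strictly between $s(t,k)$ and $t$. A cut $j$ can block $(t,k)$ only if
\begin{equation}\label{block}
j<t<j+2^{k+1}.
\end{equation}
Write $\nu(t,k)=N_\eps(x^s_t:s\in G(t,k))$.

\medskip
\noindent\textbf{Claim 1:} $\sum_{t,k}\nu(t,k)\le48\,\mathcal E/\eps^2$.

\noindent\textbf{Proof of claim:}
Fix $N\ge1$ and start from the initial schedule. Select each unblocked pair with $\nu(t,k)\ge N$ when its turn comes. For such a pair choose $N$ successive $\eps$-jumps in $G(t,k)$, list their distinct endpoints as $s_0<s_1<\cdots$, and restart on $(s_0,t],(s_1,t],\ldots$ in this order. These restarts are all permitted. Each chosen jump has the form $(s_{i-1},s_i)$, and their lengths $h_1,\ldots,h_N$ have sum at most $2^k$. So the cost drops by at least
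\[
\sum_{i=1}^N\frac{4^k\eps^2}{h_i}\ge2^kN^2\eps^2 .
\]
Hence the sum of $2^k$ over the selected pairs is at most $\mathcal E/(N^2\eps^2)$.

A selected pair $(t,k)$ creates at most $3N$ cuts, all in $(t-2^{k+1},t]$. Every later pair $(t',i)$ has $i\le k$. By \eqref{block}, the number of later pairs blocked by these cuts is at most
\[
\sum_{i\le k}\min\{3N2^{i+1},2^{k+2}\}\le\sqrt{24N}\sum_{i\le k}2^{(i+k)/2}\le17\sqrt N\,2^k .
\]
Every pair with $\nu(t,k)\ge N$ is selected or blocked. There are therefore at most $18N^{-3/2}\mathcal E/\eps^2$ such pairs. Summing over $N$ proves the claim. \hfill$\blacksquare$

\medskip
Let $\nu^*(t)$ be the value of $N_\eps$ for the sequence of representatives $(x_t^{s(t,k)})_k$.

\medskip
\noindent\textbf{Claim 2:} $\sum_t\nu^*(t)\le72\,\mathcal E/\eps^2$.

\noindent\textbf{Proof of claim:}
Start again from the initial schedule. This time select an unblocked pair if, at its turn,
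\[
\|x_t^{s(t,k)}-x_t^{\pi(t)}\|>\eps/2,
\]
and then restart on $(s(t,k),t]$. The cost drops by at least $2^k\eps^2/4$. So the sum $\Sigma$ of $2^k$ over the selected pairs is at most $4\mathcal E/\eps^2$. Each restart creates two cuts, so by \eqref{block} at most $8\Sigma$ pairs are blocked. The total number of changes of individual values of $\pi$ is at most $2\Sigma$.

Fix $t$. Just after the turn of an unblocked pair $(t,k)$, its representative is within $\eps/2$ of $x_t^{\pi(t)}$. If the representatives of two unblocked pairs form an $\eps$-jump, then $\pi(t)$ must have changed between the ends of their turns. For successive jumps these periods are disjoint. Each blocked pair is an endpoint of at most two of the jumps. Summing over $t$, we obtain $\sum_t\nu^*(t)\le2\Sigma+16\Sigma$. \hfill$\blacksquare$

\medskip
Now consider successive $3\eps$-jumps of $(x^s_t:s\in G,\ s<t)$. A group with $\nu(t,k)\ge1$ contains an endpoint of at most $\nu(t,k)+2\le3\nu(t,k)$ of them. Each remaining jump joins two groups of diameter at most $\eps$, and so gives an $\eps$-jump between their representatives. Thus
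\[
\sum_tN_{3\eps}(x^s_t:s\in G,\ s<t)\le\sum_t\nu^*(t)+3\sum_{t,k}\nu(t,k)\le216\,\mathcal E/\eps^2 .
\]
Replace $\eps$ by $\eps/3$ to finish.
\end{proof}

\subsection{A local estimate}

We return to the runs \eqref{run}, at a fixed point of $\Omega$.

\begin{prop}\label{prop-local}
Let $q>1$ and $\Lambda>0$. Let $Q=(t_-,t_+]$ be an interval of length $m$ with $\sum_{j\in Q}b_j^q\le\Lambda^qm$. There is a set $Z$ with $\#Z\le4\Lambda^{-q}\sum_{j\in Q}b_j^q$ such that, for all $\eps>0$,
\[
\sum_{t\in Q\setminus Z}\eps^2N_\eps(x^s_t:t_-\le s<t)\le C_q\Lambda^2m .
\]
\end{prop}

\begin{proof}
After a dilation and a shift of time, $\Lambda=1$ and $Q=(m,2m]$. For $j\le m$ replace $f_j$ by $\frac12\|\cdot\|^2$ and $v_{j-1}$ by $0$. This does not affect the runs in the statement, and it makes $b_j=0$ for $j\le m$. Let
\[
G=\Big\{s\in[0,2m]:\sum_{s<j\le t}b_j^q\le t-s\ \text{ for all }t\in(s,2m]\Big\}.
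\]
Then $0,2m\in G$. By Jensen's inequality, $a(s,t)\le1$ whenever $s\in G$ and $s<t\le2m$.

Let $C_1$ be a constant which works in \eqref{cost} and \eqref{restart}. For $s\in G$ put
\[
c^s_j=e^s_j+3C_1(1+b_j)-2C_1\mathbf 1_{\{j=s+1\}} .
\]
Then $0\le c^s_j\le4C_1(1+b_j)$, and \eqref{restart} implies \eqref{abstract}. Proposition \ref{prop-principle} gives
\begin{equation}\label{good}
\sum_{t=1}^{2m}\eps^2N_\eps(x^s_t:s\in G,\ s<t)\le Cm .
\end{equation}

Call $[r,s]$ a \emph{gap} if $r<s$ are consecutive elements of $G$ and $h=s-r\ge2$. By Lemma \ref{lem-sun}, the gaps have total length at most $2\sum_{j\in Q}b_j^q\le2m$. Let $Z$ be the union of the intervals $(r,s+h)$ over all gaps. It has the required size.

\medskip
\noindent\textbf{Claim:} If $[r,s]$ is a gap of length $h$, $t\le2m$ and $n=t-s\ge h$, then
\[
D_t(r,s):=\sum_{r<\sigma\le s}\|x^{\sigma-1}_t-x^\sigma_t\|\le C_q\sqrt{h/n}.
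\]

\noindent\textbf{Proof of claim:}
For $k\ge0$ let $G_k$ be the set of $\sigma\in[r,s]$ such that $a(\sigma,j)\le2^k$ for all $j\in(\sigma,s]$. These sets increase with $k$ and contain $r$ and $s$. Since $r\in G$, we have $\sum_{r<j\le s}b_j^q\le h$. Jensen's inequality and Lemma \ref{lem-sun} therefore give
\begin{equation}\label{count}
\#([r,s]\setminus G_k)\le2^{-kq}h .
\end{equation}

List $G_k$ as $r=\sigma_0<\cdots<\sigma_d=s$, and let $\pi(j)$ be the last $\sigma_i$ smaller than $j$. Add the inequalities \eqref{restart} for the triples $\sigma_{i-1}<\sigma_i<t$. The costs telescope, and we get
\[
\sum_{i=1}^d\frac{n^2\|x_t^{\sigma_{i-1}}-x_t^{\sigma_i}\|^2}{\sigma_i-\sigma_{i-1}}
\le C\sum_{i=1}^d\big(a(\sigma_{i-1},\sigma_i)^2+b_{\sigma_i+1}^2\big)+\sum_{r<j\le t}\big(e^r_j-e^{\pi(j)}_j\big).
\]
We have $a(\pi(j),j)\le2^k$ for every $j\in(r,t]$. For $j\le s$ this is the definition of $G_k$, and for $j>s$ it holds because $s\in G$. Consequently
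\[
a(\sigma_{i-1},\sigma_i)^2\le2^k\sum_{\sigma_{i-1}<j\le\sigma_i}b_j,\qquad b_{\sigma_i+1}^2\le2^kb_{\sigma_i+1},
\]
and \eqref{cost} gives $e^r_j-e^{\pi(j)}_j\le C(1+2^kb_j)$. As $\sum_{r<j\le t}b_j\le t-r\le2n$, the right side above is at most $C2^kn$. Keeping only the terms with $\sigma_i-\sigma_{i-1}=1$, we obtain
\[
\sum_{\sigma:\ \sigma-1,\sigma\in G_k}\|x^{\sigma-1}_t-x^\sigma_t\|^2\le C2^k/n .
\]

Classify the points $\sigma\in(r,s]$ by the least $k$ with $\sigma-1,\sigma\in G_k$. By \eqref{count}, class $k$ has at most $C_q2^{-kq}h$ elements. The Cauchy--Schwarz inequality in each class gives
\[
D_t(r,s)\le C_q\sqrt{h/n}\,\sum_{k\ge0}2^{k(1-q)/2}.
\]
The series converges because $q>1$. \hfill$\blacksquare$

\medskip
Let $t\in Q\setminus Z$. Every gap with $r<t$ then satisfies $t-s\ge h$. Call such a gap \emph{large} if $D_t(r,s)>\eps/3$. Consider successive $\eps$-jumps of $(x^\sigma_t:0\le\sigma<t)$. At most $2+D_t(r,s)/\eps\le7D_t(r,s)/\eps$ of them have an endpoint in the interior of a given large gap. In each remaining jump, replace each endpoint by the largest element of $G$ not exceeding it. This produces successive $\eps/3$-jumps. Hence
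\[
N_\eps(x^\sigma_t:0\le\sigma<t)\le N_{\eps/3}(x^\sigma_t:\sigma\in G,\ \sigma<t)+\frac7\eps\sum_{\text{large gaps}}D_t(r,s).
\]
Sum over $t\in Q\setminus Z$. The first term is controlled by \eqref{good}. By the claim, a fixed gap is large only for $n\le C_qh/\eps^2$. Its total contribution is therefore at most
\[
\frac{C_q}\eps\sum_{1\le n\le C_qh/\eps^2}\sqrt{h/n}\le\frac{C_qh}{\eps^2}.
\]
Since the gaps have total length at most $2m$, the proposition follows.
\end{proof}

\subsection{The jump and variation inequalities}

Fix $m\ge1$ and $q>1$. Let $U$ be either $W_\eps$, or $V_\varrho$ with $\varrho>2$. For $1\le t\le m$ put
\[
U(t)=U(x^s_t:0\le s<t),\qquad M(t)=\max_{0\le s<t}\Big(\frac1{t-s}\sum_{s<j\le t}b_j^q\Big)^{1/q}.
\]
The level sets below are subsets of $[1,m]$.

\begin{prop}\label{prop-lambda}
For every $\delta>0$ there is $K\ge1$, depending only on $\delta,q,J$ and, in the second case, on $\varrho$, such that for all $\lambda\ge0$,
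\[
\#\{U>\lambda+K,\ M\le1\}\le\delta\,\#\{U>\lambda\}.
\]
\end{prop}

\begin{proof}
Let $(t_0,t_0+h]$ be a maximal interval contained in $\{U>\lambda\}$. Since $U(1)=0$, we have $t_0\ge1$ and $U(t_0)\le\lambda$. Let $P$ be the set of points of this interval at which $M\le1$. It suffices to show that $U(t)>\lambda+K$ for at most $\delta h$ points $t\in P$. We may assume that $P$ is nonempty.

Put $t_-=\max\{t_0-h,0\}$, $t_+=\max P$ and $U'(t)=U(x^s_t:t_-\le s<t)$. Let $t\in P$. Then $a(s,t)\le1$ for $0\le s<t$, so by \eqref{size} the sequence $(x^s_t)_{0\le s<t}$ has diameter at most $C$. In particular, in the case $U=W_\eps$ we may assume $\eps\le C$.

Split any increasing sequence of starting times at $t_-$. Lemma \ref{lem-old} applies to the part below $t_-$, and at most one increment joins the two parts. Therefore
\begin{equation}\label{split}
U(t)\le\lambda+C+U'(t)\qquad(t\in P).
\end{equation}

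The interval $Q=(t_-,t_+]$ has length at most $2h$, and $\sum_{j\in Q}b_j^q\le\#Q$ because $M(t_+)\le1$. Choose $\Lambda\ge1$ with $8\Lambda^{-q}\le\delta/2$. Proposition \ref{prop-local} provides a set $Z$, the same for all jump sizes, with $\#Z\le\delta h/2$. By \eqref{layer} and the bound on the diameter, we have respectively
\[
\sum_{t\in P\setminus Z}U'(t)\le C_q\Lambda^2h\qquad\text{or}\qquad\sum_{t\in P\setminus Z}U'(t)^\varrho\le C_{q,\varrho}\Lambda^2h .
\]
For $K$ large enough, Chebyshev's inequality and \eqref{split} show that $U(t)>\lambda+K$ for at most $\delta h/2$ points of $P\setminus Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
(i) Let $Y$ be $W_\eps^{1/2}$ or $V_\varrho$. Take $q=(1+p)/2$ and $\delta=2^{-p-1}$. Given $\eta>0$, apply Proposition \ref{prop-lambda} after dilating the data and $\eps$ by the factor $K/\eta$. Use $\lambda=K^2$ in the first case and $\lambda=K$ in the second. In both cases we obtain
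\[
\#\{Y>2\eta\}\le\delta\,\#\{Y>\eta\}+\#\{KM>\eta\}.
\]
Integrate against $p\eta^{p-1}d\eta$. All the sums involved are finite, so the first term on the right can be absorbed. This gives
\[
\sum_{t=1}^mY(t)^p\le2^{p+1}K^p\sum_{t=1}^mM(t)^p\le C'\sum_{t=1}^mb_t^p .
\]
The last step is the Hardy--Littlewood maximal inequality in $\ell^{p/q}$. The constant $C'$ depends only on $p$, $J$ and, in the second case, $\varrho$.

For $n\le t\le m$, the sequence $(X_k\circ\theta^t)_{1\le k\le n}$ is a reversed subsequence of $(x^s_t)_{0\le s<t}$. Taking expectations, we get
\[
(m-n+1)\,\E\,Y(X_1,\ldots,X_n)^p\le C'm\,\E b_0^p .
\]
Let $m\to\infty$ and then $n\to\infty$. We obtain the bound for $V_\varrho$, and also
\begin{equation}\label{Wbound}
\big\|W_\eps(X_n:n\ge1)^{1/2}\big\|_p\le C_p\|b_0\|_p .
\end{equation}
By \eqref{layer}, this implies the jump inequality.

(ii) We may take $B=1$, so that $M\le1$. Use Proposition \ref{prop-lambda} with $q=2$ and $\delta=1/2$. By induction, $\#\{W_\eps>kK\}\le2^{-k}m$ for every $k\ge0$. The same transference gives $\Pp(W_\eps>kK)\le2^{-k}$. Finally, $N_{2\eps}\ge N$ implies $W_\eps>\eps^2N$. Take $k=\lfloor\eps^2N/K\rfloor$ and replace $\eps$ by $\eps/2$.
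\end{proof}

\begin{obs}
Theorem \ref{thm-main} also holds for the Halpern iteration in a separable Hadamard space. Let $(u_t)$ be stationary anchors, and let $v_t=w_t$ and $\alpha_n=1/n$. Define $x^s_t$ by moving from $y^s_t$ the fraction $\alpha_{t-s}$ of the way to $u_t$. Put $b_t=d(u_t,w_t)$ and $e^s_t=(1-\alpha_{t-s})d(y^s_t,u_t)^2-b_t^2$.

Comparison with the Euclidean triangle associated with $u_t,y,y'$ gives \eqref{step}, hence \eqref{restart}. Convexity of the metric and the triangle inequality give \eqref{size}, \eqref{cost} and \eqref{drift}, with distances to $w_t$ in place of norms. The proof above uses only these four estimates, rescaling of the metric, and the possibility of making $b_j=0$ by taking $u_j=w_j$. For $T_t=I$ one obtains jump inequalities for Sturm's inductive means \cite{Stu} of $u_{1-n},\ldots,u_0$.
\end{obs}

\subsection{An example}

\begin{proof}[Proof of Theorem \ref{thm-fail}]
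(i) Let $l=2^N$, and let $\phi:\R\to\R$ be the distance to the set $\{0\}\cup\{l4^{-i}:i\ge0\}$. It is nonexpansive and $\phi(0)=0$. Put $u_t=l$ if $t\equiv0\pmod l$, and $u_t=0$ otherwise. Put $T_t=\phi$ if $t\equiv1\pmod l$, and $T_t=I$ otherwise. A uniformly random shift makes these data stationary, with $\E b_0=1$.

Consider the unshifted data and let $1\le k\le l$. The run started at $-k$ stays at $0$ until time $0$, when it equals $l/k$. Therefore
\[
x^{-k}_t=\frac k{k+t}\,\phi(l/k)\qquad(1\le t<l).
\]
Take $k=2^i$ with $0\le i\le N$. If $i$ is even, then $x^{-k}_t=0$. If $i$ is odd, then $\phi(l/k)=l/(2k)$, so $x^{-k}_t=l/(2(k+t))>1/4$. Hence $N_{1/4}\ge N$ for at least $l-1$ of the $l$ shifts.

(ii) Let $\theta$ be addition of $1$ on the $2$-adic integers with Haar measure. It is ergodic and has each of the systems in (i) as a factor. In the $i$-th coordinate of $\ell^2$, $i\ge1$, use the data of (i) with $N=2^{i^2}$, dilated by $2^{-i}$. The resulting mappings are nonexpansive and fix $0$, and $\E b_0\le\sum_i2^{-i}=1$. By the Borel--Cantelli lemma, almost surely $V_\varrho\ge2^{-i-2}2^{i^2/\varrho}$ for all large $i$ and all $\varrho$.
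\end{proof}

\subsection{Convergence and identification of the limit}

\begin{proof}[Proof of Theorem \ref{thm-conv}]
We use the normalization of Section \ref{normal}. For any stationary orbit $(z_t)$, the variables $\|z_t\|\le\|z_{t-1}\|$ have the same law. They are therefore almost surely equal, and constant by ergodicity. In particular $\E f_0(z_0)$ is finite. Apply \eqref{step} with $\beta=0$, divide by $\alpha$ and sum. This gives
\begin{equation}\label{regret}
(n+J)\|x^0_n-z_n\|^2\le J\|v_0-z_0\|^2+\sum_{j=1}^n\big(2f_j(z_j)-e^0_j\big).
\end{equation}

Suppose first that $b_0$ is bounded. Then all runs and costs are uniformly bounded. By Theorem \ref{thm-main}, $X_n$ converges almost surely to some $x^*_0$. Put $x^*_t=x^*_0\circ\theta^t$. Passing to the limit in
\[
X_n=(I-\alpha_n\nabla f_0)T_0(X_{n-1}\circ\theta^{-1})
\]
shows that $(x^*_t)$ is a stationary orbit. By bounded convergence, $\E e^0_n=\E e^{-n}_0\to2\E f_0(x^*_0)$.

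By \eqref{restart}, there is a constant $c$ for which $S_n=\sum_{j=1}^ne^0_j-c$ satisfies $S_{h+n}\ge S_h+S_n\circ\theta^h$. Kingman's theorem \cite{Kin} gives $S_n/n\to\lim\E S_n/n=2\E f_0(x^*_0)$ almost surely. Birkhoff's theorem and \eqref{regret} with $z=x^*$ now yield $\|x^0_n-x^*_n\|\to0$ almost surely. For an arbitrary stationary orbit, divide \eqref{regret} by $n$, take expectations and let $n\to\infty$. We obtain
\begin{equation}\label{optimal}
\E\|x^*_0-z_0\|^2\le2\,\E f_0(z_0)-2\,\E f_0(x^*_0).
\end{equation}

Now let $b_0$ be integrable, and let $B\in\N$. Whenever $b_t>B$, replace $f_t$ by $f_t-\langle\nabla f_t(0),\cdot\rangle$ and $v_{t-1}$ by $0$. The new data are stationary and bounded. Denote their runs by $x^{s,B}_t$ and their limit orbit by $x^{*,B}$. The argument for \eqref{rec}, applied to the difference of the two runs, gives
\[
\|x^s_t-x^{s,B}_t\|\le\frac{J+1}{t-s}\sum_{s<j\le t}b_j\mathbf 1_{\{b_j>B\}} .
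\]
Put $\eta_B=(J+1)\E[b_0\mathbf 1_{\{b_0>B\}}]$, so that $\eta_B\to0$. By Birkhoff's theorem in both directions of time, almost surely
\[
\limsup_n\|X_n-x^{*,B}_0\|\le\eta_B,\qquad\limsup_n\|x^0_n-x^{*,B}_n\|\le\eta_B .
\]
Thus $X_n$ converges almost surely to some $x^*_0$, and $\|x^*_t-x^{*,B}_t\|\le\eta_B$ for all $t$. It follows that $(x^*_t)$ is a stationary orbit and that $\|x^0_n-x^*_n\|\to0$. Inequality \eqref{optimal} passes to the limit $B\to\infty$ by dominated convergence, and it shows that $x^*$ is the unique minimizer.
\end{proof}

\subsection{Rates of metastability}

\begin{proof}[Proof of Corollary \ref{cor-meta}]
Let $n_i=\tilde g^{(i)}(1)$. The number of $i\in[0,k]$ for which $(X_n)$ has an $\eps$-jump inside $[n_i,n_{i+1}]$ is at most $N_\eps$. By Theorem \ref{thm-main} with $p=2$, $\E N_\eps\le C\|b_0\|_2^2/\eps^2\le\delta k$. So for some $i\le k$ the probability of such a jump is at most $\delta$. Take $n=n_i$.
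\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-cyc}]
We may assume that $B=1$. We may also pass to a separable closed subspace which contains $x_0,u,w$ and is invariant under $A$ and the $T_i$. The iterates have diameter at most $C$, so only $\eps\le C$ needs to be considered.

Extend the data periodically to $\Z$, and apply \eqref{Wbound} with $p=2$ on $\Omega=\Z/l\Z$. It shows that $W_\eps(x^s_{t_0}:s<t_0)\le C$ for some $t_0\in[j-l,j)$. Lemma \ref{lem-old} with $h=l$ then gives $W_\eps(x^s_j:s\le j-2l)\le C$. By periodicity $x_{nl+j}=x^{-nl}_j$, so this estimate covers all terms with $n\ge2$. Hence
\[
N_{2\eps}(x_{nl+j}:n\ge0)\le2+C/\eps^2 ,
\]
and the term $2$ can be absorbed because $\eps\le C$.
\end{proof}

\end{document}
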